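\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}\def\F{\mathbb{F}}
\def\Ac{\mathcal{A}}\def\Cc{\mathcal{C}}\def\Ec{\mathcal{E}}\def\Fc{\mathcal{F}}
\def\Kc{\mathcal{K}}\def\Lc{\mathcal{L}}\def\Wc{\mathcal{W}}
\def\d{\mathrm{d}}\def\e{\mathrm{e}}\def\one{\mathbf{1}}

\title{Pollution regulation for electricity generators without equilibrium coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

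\begin{abstract}
We revisit the model of Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i, in which an independent system operator (ISO) dispatches the generators of a network and pays them according to aggregate pollution. The generators are there supposed to coordinate on a Nash equilibrium. We give two conditions which make coordination unnecessary: deviations from the recommended efforts have an instantaneous cost at least quadratic in the emissions, and the integrated squared sensitivity of the contract has a large enough exponential moment. The recommended efforts are then the only rationalisable ones, even under correlated conjectures. This applies to the optimal contract when effort costs are strongly convex. For continuous costs with a unique minimiser, it applies to contracts arbitrarily close to optimal. If the sensitivities are bounded, the mean square error in emissions after $m$ rounds of elimination is at most $(C/m)^m$, and this order is attained. Examples show that neither condition can be dropped. In particular, strict convexity of the costs ensures neither a unique equilibrium nor an optimum among the contracts which have one.
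\end{abstract}

\section{Introduction}

A regulator who measures only the total pollution of an industry has to pay every firm on the basis of the same signal. The income of each firm then depends on the abatement of all the others. Even if the regulation makes the intended efforts an equilibrium, the firms may settle on a different one, or may simply be wrong about each other. A regulation is more reliable if each firm can work out the intended effort knowing only that the others are rational.

\medskip
We study this question in the model of Hern\'andez Santib\'a\~nez, Jofr\'e and Possama\"i \cite{HJP}.\footnote{Statements and numbers quoted from \cite{HJP} are those of the arXiv version of November 2021.} An ISO chooses productions and flows in a network, and offers the producers remunerations written on the pollution path. Theorem 2.4 of \cite{HJP} represents the remunerations through a sensitivity process $Z$, and asserts that each of them induces a unique Nash equilibrium when effort costs are strictly convex. Theorem 2.9 of \cite{HJP} then obtains an optimal contract from a Hamilton--Jacobi--Bellman (HJB) equation. The argument given for uniqueness shows that each producer has a single best reply when the others follow the recommendation. It does not exclude other equilibria, and we shall see that these can exist.

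\medskip
Our main result, Theorem \ref{th:main}, repairs this statement and replaces its conclusion by a stronger one. We let each producer hold an arbitrary, possibly correlated, conjecture about the path-dependent strategies of the others, and we repeatedly discard the efforts which are not best replies. Suppose that the instantaneous loss from a deviation is at least quadratic in the emissions, and that $\int_0^T|Z_t|^2\d t$ has a large enough exponential moment. Then only the recommended efforts survive, and we bound the speed of elimination. There is no restriction on the horizon, the number of producers or the strength of their interaction, and no Markov structure is required.

\medskip
Theorem \ref{th:iso} draws the consequences for the ISO. With strongly convex effort costs, which include those of all the examples of \cite{HJP}, the optimal contract has a single rationalisable outcome. With costs that are only continuous and have a unique minimiser, the optimal value is approached by contracts with the same property. We then show by examples that the quadratic loss cannot be replaced by any higher power, that a small exponential moment is not enough, and that the speed found for bounded sensitivities is exact. The first example satisfies all the assumptions of \cite{HJP}, and the problem of the ISO as formulated there has no solution in it.

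\medskip
The difficulty is that a producer with a non-degenerate conjecture learns about the others from the pollution, and this learning depends on its own hidden effort. Its problem is one of partial observation, so the usual backward stochastic differential equation (BSDE) for the value is not available. Moreover, each round of elimination involves new conjectures, hence new probability measures. We combine a first-order condition with a weighted norm which is stable under all these changes of measure.

\medskip
\textbf{Related literature.} The representation of contracts by sensitivities goes back to Holmstr\"om and Milgrom \cite{HM}, and was made general by Cvitani\'c, Possama\"i and Touzi \cite{CPT}. \'Elie and Possama\"i \cite{EP} and Hern\'andez Santib\'a\~nez \cite{HS} treat several agents. In \cite{HS}, which also contains smoothness and existence results, the principal selects the equilibrium. For a two-player game with quadratic costs and unbounded efforts, Wang \cite{Wang} has recently shown that bounded payoffs can have several Nash equilibria, and that uniqueness is generic. These works concern Nash equilibria in pure strategies. We know of no earlier result on rationalisability for continuous-time contracts with Brownian monitoring.

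\medskip
Rationalisability is due to Bernheim \cite{Be} and Pearce \cite{Pe}, and we use its correlated version, as in Brandenburger and Dekel \cite{BD}. In static contracting, unwanted equilibria were pointed out by Mookherjee \cite{Mo}, and their removal was studied by Ma \cite{Ma}, Winter \cite{Wi}, and Halac, Lipnowski and Rappoport \cite{HLR}. Three of our tools are adapted from known ones: spike variations under partial observation \cite{Ben}, exponential weights for BSDEs \cite{EPQ}, and the invariance of BMO norms under changes of measure \cite{Ka}.

\medskip
Section \ref{sec:model} sets up the model and states the two theorems. Section \ref{sec:examples} presents the examples. All proofs are in the appendices.

\medskip
\textbf{Notations:} $\Ec$ is the stochastic exponential, $|\cdot|$ the Euclidean norm, and $\one:=(1,1)$. We write $\E_t^\Q$ for the conditional expectation given $\Fc_t$ under $\Q$, and omit $\Q$ when it is the reference measure $\P$. Processes which agree $\d t\otimes\d\P$--a.e.\ are identified. The constants $C$ and $c$ are positive and may change from line to line.

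\section{The model}\label{sec:model}

{\bf $\bullet$ The network.} There are $N$ producers, one at each node of an oriented graph. Productions $q^i\in[0,Q^i]$ and flows $\phi^e\in[\underline\phi^e,\overline\phi^e]$ must meet the demands $D_i$:
\[
D_i=q^i+\sum_{e\in K_i}\Big(\mathrm{sgn}(e,i)\phi^e-\frac{r_e}{2}(\phi^e)^2\Big),\quad i\in\{1,\dots,N\}.
\]
Here $K_i$ is the set of lines at node $i$, $r_e$ is a resistance, and $\mathrm{sgn}(e,i)$ is $1$ for an incoming line and $-1$ for an outgoing one. The feasible pairs $(q,\phi)$ form a compact set $\hat P$, assumed non-empty.

\medskip
{\bf $\bullet$ Pollution and moral hazard.} Fix $T,\sigma>0$. Let $W$ be a Brownian motion under $\P$, with augmented filtration $\F=(\Fc_t)_{t\le T}$, and let $L:=L_0+\sigma W$ be the pollution. A plan is a predictable $\hat P$-valued process $(q,\phi)$. An effort of producer $i$ is a predictable process with values in $A_i\subset[0,1]$, and $\Ac_i$ is the set of such efforts. Its emission rate is $b_i(q,a):=(1-a)p_i(q^i)$. A profile $a\in\Ac:=\prod_i\Ac_i$ induces the measure
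\[
\frac{\d\P^a}{\d\P}:=\Ec\Big(\frac1\sigma\int_0^\cdot\sum_ib_i(q_t,a^i_t)\d W_t\Big)_T,\quad\text{so that}\quad \d L_t=\sum_ib_i(q_t,a_t^i)\d t+\sigma\d W^a_t,
\]
where $W^a$ is a $\P^a$--Brownian motion. We set $\bar b:=1+\max_{\hat P}\sum_ip_i(q^i)$. Since the drifts are bounded by $\bar b$, these densities have moments of all orders, uniformly in the plan and the profile.

\medskip
{\bf $\bullet$ The contract and the social cost.} Producer $i$ has risk aversion $\rho_i>0$. A contract $(q,\phi,\xi)$ consists of a plan and of $\Fc_T$-measurable remunerations $\xi^i$ such that $\E[\e^{-p\rho_i\xi^i}]<\infty$ for some $p>1$. The utility of producer $i$ and the cost of the ISO are
\begin{align*}
U^i(a)&:=-\E^{\P^a}\Big[\exp\Big(-\rho_i\Big(\xi^i-\int_0^T\big(h_i(a^i_t)+c_i(q^i_t)\big)\d t\Big)\Big)\Big],\\
J(a)&:=\E^{\P^a}\Big[\int_0^T\Big(\sum_ic_i(q_t^i)+\Lambda(L_t)\Big)\d t+\sum_i\xi^i\Big].
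\end{align*}
The pollution target is absorbed in $\Lambda$. The reservation utilities are $-\e^{-\rho_iy_0^i}$, with $y_0\in\R^N$. We let $V_0$ be the infimum of $J(a)$ over all contracts and all their Nash equilibria $a$ which give each producer at least its reservation utility. This is the most favourable formulation for the ISO. The infimum in \cite{HJP} is taken over the smaller class $\Cc$ of contracts for which, in addition, the Nash equilibrium is unique.

\begin{assumption}\label{ass}
The functions $c_i$ and $p_i$ are continuous and non-negative. Each $A_i$ is compact and non-empty, and $h_i$ is continuous on $A_i$ with a unique minimiser. The function $\Lambda$ is locally Lipschitz, and $|\Lambda(\ell)|\le C(1+\ell^2)$.
\end{assumption}

This assumption is in force throughout, and is weaker than that of \cite{HJP}. We say that the costs are \emph{strongly convex} if each $A_i$ is an interval and $a\mapsto h_i(a)-ca^2$ is convex for some $c>0$.

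\subsection{Rationalisable efforts}

Fix a contract. A \emph{conjecture} of producer $i$ is a probability space $(\Theta,\mathcal T,\nu)$, together with efforts $(a^{j,\theta})_{j\ne i}$ which are measurable for the product of $\mathcal T$ and the predictable $\sigma$-field. A best reply to it is a maximiser over $\Ac_i$ of $a^i\mapsto\int U^i(a^i,a^{-i,\theta})\nu(\d\theta)$.

\begin{definition}
Let $\Ac_i^0:=\Ac_i$. Let $\Ac_i^{m+1}$ be the set of best replies of producer $i$ to the conjectures such that $a^{j,\theta}\in\Ac_j^m$ for all $j\neq i$ and $\nu$-almost all $\theta$. Write $\Ac^m:=\prod_i\Ac_i^m$. The \emph{rationalisable} profiles are the elements of $\bigcap_m\Ac^m$.
\end{definition}

The sets $\Ac^m$ decrease. By induction, every Nash equilibrium belongs to all of them, and so do almost surely the efforts used in a mixed or correlated equilibrium.

\medskip
To describe contracts without convexity, define for $z\in\R$ and $a\in A_i$
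\[
\Phi_i(q,z):=\max_{a'\in A_i}\{zb_i(q,a')-h_i(a')\},\qquad \Delta_i(q,z,a):=\Phi_i(q,z)-zb_i(q,a)+h_i(a)\ge0.
\]
Thus $\Delta_i$ is the instantaneous loss from choosing $a$ when the sensitivity is $z$. An \emph{offer} is a point $k=(q,\phi,z,a)\in\hat P\times\R^N\times\prod_iA_i$ such that $\Delta_i(q,z^i,a^i)=0$ for all $i$. Offers form a closed set $\Kc$, and we write $b(k):=\sum_ib_i(q,a^i)$. An offer is \emph{$\kappa$-strict}, for $\kappa>0$, if
\begin{equation}\label{eq:strict}
\Delta_i(q,z^i,a')\ge\kappa\,|b_i(q,a')-b_i(q,a^i)|^2\quad\text{for all } i\text{ and }a'\in A_i.
\end{equation}
If the costs are strongly convex, then $\Delta_i(q,z^i,a')\ge c|a'-a^i|^2$, so all offers are $\kappa$-strict for one and the same $\kappa$.

\medskip
An \emph{offer process} is a predictable $\Kc$-valued process $k=(q,\phi,Z,a^\star)$ with $\int_0^T|Z_t|^2\d t<\infty$ a.s. Together with $y\in\R^N$, it \emph{generates} the remunerations $\xi:=Y_T$, where
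\begin{equation}\label{eq:Y}
Y_t^i:=y^i+\int_0^t\Big(h_i(a_s^{\star,i})+c_i(q^i_s)+\frac{\rho_i\sigma^2}{2}(Z^i_s)^2\Big)\d s+\int_0^tZ_s^i\big(\d L_s-b(k_s)\d s\big).
\end{equation}
These are the remunerations of \cite[Theorem 2.4]{HJP}. We call $k$ \emph{admissible} if $\E[\exp(\lambda_*\int_0^T|Z_t|^2\d t)]<\infty$, with $\lambda_*:=24\sigma^2\max_i\rho_i^2$. By Lemma \ref{lem:basic}, an admissible $k$ generates a contract for which $a^\star$ is a Nash equilibrium and $U^i(a^\star)=-\e^{-\rho_iy^i}$. We measure what is left after $m$ rounds of elimination by
\[
\varepsilon_m:=\sup_{a\in\Ac^m}\E\Big[\sum_i\int_0^T|b_i(q_t,a^i_t)-b_i(q_t,a_t^{\star,i})|^2\d t\Big],\qquad \gamma_m:=\sup_{a\in\Ac^m}|J(a)-J(a^\star)|.
\]
The following is our main result. It is proved in Appendix \ref{ap:main}.

\begin{theorem}\label{th:main}
For every $\kappa>0$ there is $\lambda_0\geq\lambda_*$, depending only on $\kappa$ and the data of the model, with the following property. Let $k=(q,\phi,Z,a^\star)$ be a process of $\kappa$-strict offers such that
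\begin{equation}\label{eq:moment}
\E\Big[\exp\Big(\lambda_0\int_0^T|Z_t|^2\d t\Big)\Big]<\infty,
\end{equation}
and consider the contract generated by $k$ and any $y\in\R^N$.

\smallskip
$(i)$ The profile $a^\star$ is the only rationalisable profile. In particular, it is the only Nash equilibrium.

\smallskip
$(ii)$ There is $C$ such that $\varepsilon_m+\gamma_m^2\le C2^{-m}$ for all $m\ge1$.

\smallskip
$(iii)$ If $\int_0^T|Z_t|^2\d t$ is bounded, there is $C$ such that $\varepsilon_m+\gamma_m^2\le(C/m)^m$ for all $m\ge1$.
\end{theorem}

\begin{remark}
The estimate on $\gamma_m$ protects the {\rm ISO} against producers who reason through only $m$ levels. Two limitations should be kept in mind. As in {\rm\cite{HJP}}, producers do not observe each other's efforts, and participation is evaluated at $a^\star$. Also, we do not determine the best value of $\lambda_0$.
\end{remark}

\subsection{Solving the problem of the ISO}

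For $k=(q,\phi,z,a)\in\Kc$ and $\alpha\in\R$, let
\[
g(k):=\sum_i\Big(h_i(a^i)+2c_i(q^i)+\frac{\rho_i\sigma^2}{2}(z^i)^2\Big),\qquad H(\alpha):=\min_{k\in\Kc}\{\alpha b(k)+g(k)\}.
\]
The function $H$ is concave, with slopes in $[0,\bar b]$. Since $g$ is continuous and coercive on $\Kc$, the minimisers form non-empty compact sets with a closed graph. We fix a Borel selection $k^\star(\alpha)$ of them. The HJB equation of the ISO is
\begin{equation}\label{eq:HJB}
v_t+\frac{\sigma^2}{2}v_{\ell\ell}+H(v_\ell)+\Lambda(\ell)=0\ \text{ on }[0,T)\times\R,\qquad v(T,\cdot)=0.
\end{equation}

\begin{theorem}\label{th:iso}
$(i)$ Equation \eqref{eq:HJB} has a unique classical solution $v$ with polynomial growth, and $V_0=v(0,L_0)+\sum_iy_0^i$. This value is attained, at the recommended efforts, by the contract generated by $y_0$ and $k^\star(v_\ell(t,L_t))$.

\smallskip
$(ii)$ If the costs are strongly convex, this optimal contract has a unique rationalisable profile, and satisfies Theorem {\rm\ref{th:main}}$(ii)$. If moreover $\Lambda$ is Lipschitz, it satisfies Theorem {\rm\ref{th:main}}$(iii)$.

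\smallskip
$(iii)$ Without any convexity, for every $\varepsilon>0$ there is a contract which has a unique rationalisable profile, gives the producers their reservation utilities, and costs at most $V_0+\varepsilon$. It uses finitely many offers, depends on the pollution at finitely many dates, and satisfies Theorem {\rm\ref{th:main}}$(iii)$. In particular, the infimum over $\Cc$ equals $V_0$.
\end{theorem}

Part $(i)$ follows the approach of \cite{HJP,HS} and uses standard parabolic theory. The new information is in $(ii)$ and $(iii)$. The setting of the numerical section of \cite{HJP}, with quadratic effort costs and $\Lambda(\ell)=\lambda(\ell-\ell_o)^+$, falls under both statements of $(ii)$. The proof is in Appendix \ref{ap:iso}.

\section{Three examples with two producers}\label{sec:examples}

In this section there are two nodes and no line, and $D_i=Q^i=1$, so that $q\equiv(1,1)$. We take $p_i(q)=c_i(q)=q$, $A_i=[0,1]$, $\sigma=1$, $T=2$ and $\rho_1=\rho_2=\rho$. The proofs are in Appendix \ref{ap:examples}. We first show that the exponent $2$ in \eqref{eq:strict} cannot be increased.

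\begin{proposition}\label{prop:convex}
Let $\rho=1$, $\Lambda(\ell)=\ell^2$, $L_0=3$ and $s>2$. There are increasing $C^1$ costs $h_1,h_2$ with $h_i'(a)-h_i'(a')\ge c(a-a')^{s-1}$ for $a\ge a'$, for which the following holds.

\smallskip
$(i)$ The linear contract with $Z\equiv-\one$ has at least two Nash equilibria.

\smallskip
$(ii)$ Every contract which attains $V_0$ has a second Nash equilibrium, in which both producers are strictly worse off. Hence the infimum over $\Cc$ is not attained.
\end{proposition}

These costs are strictly convex, and \eqref{eq:strict} holds for them with the exponent $s$ in place of $2$. The example contradicts the uniqueness in \cite[Theorem 2.4]{HJP} and the existence in \cite[Theorem 2.9$(iii)$]{HJP}. It also shows that Theorem \ref{th:iso}$(iii)$ cannot hold with $\varepsilon=0$ in general.

\medskip
Next, even for quadratic costs, it is not enough that \eqref{eq:moment} hold for some positive exponent.

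\begin{proposition}\label{prop:moment}
Let $h_i(a)=a^2/2$. If $\rho$ is small enough, there are two admissible processes of $\frac12$-strict offers which recommend different efforts and, for suitable initial values, generate the same contract.
\end{proposition}

Finally, the speed in Theorem \ref{th:main}$(iii)$ is exact, up to the value of the constant.

\begin{proposition}\label{prop:speed}
Let $h_i(a)=a^2/2$ and $\rho=1$. For the linear contract with $Z\equiv-\frac12\one$, there is $c>0$ such that $\varepsilon_m\ge(c/m)^m$ for all $m\ge1$.
\end{proposition}

In this last example, the number of rounds needed to reach $\varepsilon_m\le\varepsilon$ is therefore of exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

{\small
\begin{thebibliography}{99}
\bibitem{Ben} A. Bensoussan. \emph{Stochastic control of partially observable systems}. Cambridge University Press, 1992.
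\bibitem{Be} B.D. Bernheim. Rationalizable strategic behavior. \emph{Econometrica}, 52:1007--1028, 1984.
\bibitem{BD} A. Brandenburger and E. Dekel. Rationalizability and correlated equilibria. \emph{Econometrica}, 55:1391--1402, 1987.
\bibitem{CPT} J. Cvitani\'c, D. Possama\"i, and N. Touzi. Dynamic programming approach to principal--agent problems. \emph{Finance Stoch.}, 22:1--37, 2018.
\bibitem{EPQ} N. El Karoui, S. Peng, and M.-C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7:1--71, 1997.
\bibitem{EP} R. \'Elie and D. Possama\"i. Contracting theory with competitive interacting agents. \emph{SIAM J. Control Optim.}, 57:1157--1188, 2019.
\bibitem{HLR} M. Halac, E. Lipnowski, and D. Rappoport. Rank uncertainty in organizations. \emph{Amer. Econ. Rev.}, 111:757--786, 2021.
\bibitem{HS} N. Hern\'andez Santib\'a\~nez. Principal-multiagents problem under equivalent changes of measure: general study and an existence result. arXiv:2208.11575, 2022.
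\bibitem{HJP} N. Hern\'andez Santib\'a\~nez, A. Jofr\'e, and D. Possama\"i. Pollution regulation for electricity generators in a transmission network. arXiv:2111.13505, 2021.
\bibitem{HM} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55:303--328, 1987.
\bibitem{Ka} N. Kazamaki. \emph{Continuous exponential martingales and BMO}. Springer, 1994.
\bibitem{Li} G.M. Lieberman. \emph{Second order parabolic differential equations}. World Scientific, 1996.
\bibitem{Ma} C.-T. Ma. Unique implementation of incentive contracts with many agents. \emph{Rev. Econ. Stud.}, 55:555--572, 1988.
\bibitem{Mo} D. Mookherjee. Optimal incentive schemes with many agents. \emph{Rev. Econ. Stud.}, 51:433--446, 1984.
\bibitem{Pe} D.G. Pearce. Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica}, 52:1029--1050, 1984.
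\bibitem{Wang} S. Wang. Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762, 2026.
\bibitem{Wi} E. Winter. Incentives and discrimination. \emph{Amer. Econ. Rev.}, 94:764--773, 2004.
\end{thebibliography}}

\appendix

\section{The problem of a producer}\label{ap:producer}

Consider a contract generated by $k=(q,\phi,Z,a^\star)$ and $y$, and a profile $a$. Let $\beta^j:=b_j(q,a^j)-b_j(q,a^{\star,j})$. For a fixed producer $i$ we drop the index, and write
\[
\beta:=\beta^i,\quad\eta:=\sum_{j\ne i}\beta^j,\quad\Delta:=\Delta_i(q,Z^i,a^i)=h_i(a^i)-h_i(a^{\star,i})-Z^i\beta.
\]
Let $S_t:=\exp\big(-\rho\big(Y^i_t-\int_0^t(h_i(a_s^i)+c_i(q^i_s))\d s\big)\big)$, so that $U^i(a)=-\E^{\P^a}[S_T]$. It\^o's formula gives
\begin{equation}\label{eq:S}
\d S_t=\rho S_t(\Delta_t-Z_t^i\eta_t)\d t-\rho\sigma S_tZ^i_t\d W_t^a.
\end{equation}
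We shall use twice that a positive continuous local martingale $M$ satisfies $\E_t[\sup_{s\ge t}M_s^{1/2}]\le2M_t^{1/2}$, which follows from the maximal inequality.

\begin{lemma}\label{lem:basic}
If $r\ge1$ and $\E[\exp(6r^2\rho^2\sigma^2\int_0^T|Z_t|^2\d t)]<\infty$, then $\E[\sup_t\e^{r\rho|Y^i_t|}]<\infty$. If $k$ is admissible, it generates a contract for which $a^\star$ is a Nash equilibrium, and $U^i(a^\star)=-\e^{-\rho y^i}$.
\end{lemma}

\begin{proof}
With $M:=\rho\sigma\int Z^i\d W$, we have $\rho|Y^i_t|\le C+\langle M\rangle_T+|M_t|$. Since $\e^{\pm rM}=\Ec(\pm4rM)^{1/4}\e^{2r^2\langle M\rangle}$, the Cauchy--Schwarz inequality bounds $\E[\sup_t\e^{r\rho|Y_t^i|}]$ by $C\,\E[\e^{(4r^2+2r)\langle M\rangle_T}]^{1/2}$. This is the first claim.

If $k$ is admissible we may take $r=2$, so $(q,\phi,Y_T)$ is a contract. When the others play $a^{\star,-i}$, \eqref{eq:S} gives $S_T=S_0\,\e^{\rho\int_0^T\Delta_t\d t}\Ec(-\rho\sigma\int Z^i\d W^a)_T$. The stochastic exponential has mean one under $\P^a$, by Novikov's criterion. Hence $\E^{\P^a}[S_T]\ge S_0$, with equality for $a^i=a^{\star,i}$.
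\end{proof}

The argument for producer $i$ only uses the equation of $Y^i$ and the identity $\Delta_i(q,Z^i,a^{\star,i})=0$. With $r=2$, the lemma also shows that admissible sensitivities belong to the class $\mathcal Z$ of \cite{HJP}.

\medskip
Now take any contract, a conjecture of producer $i$, and an effort $a^i$. On $\Theta\times\Omega$, let $\mathbb G$ be the usual augmentation of $(\mathcal T\otimes\Fc_t)_t$, and let $\Q(\d\theta,\d\omega):=\nu(\d\theta)\P^{(a^i,a^{-i,\theta})}(\d\omega)$. We write $W^\Q$ for the corresponding $\Q$--Brownian motion. It has the martingale representation property in $\mathbb G$, because $\mathbb G$ is an initial enlargement by an independent variable and $\Q\sim\nu\otimes\P$. So we can write
\begin{equation}\label{eq:M}
M_t:=\E^\Q\Big[\e^{-\rho(\xi^i-\int_0^T(h_i(a^i_s)+c_i(q_s^i))\d s)}\,\Big|\,\mathcal G_t\Big]=M_0+\int_0^t\Psi_s\d W_s^\Q.
\end{equation}
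We recall that $\E^\Q_t$ conditions on $\Fc_t$, which does not reveal $\theta$.

\begin{lemma}\label{lem:foc}
Suppose that $a^i$ is a best reply to the conjecture. Let $a'\in\Ac_i$, $\delta h:=h_i(a')-h_i(a^i)$ and $\delta b:=b_i(q,a')-b_i(q,a^i)$. Then $\chi:=\rho M\,\delta h+\sigma^{-1}\Psi\,\delta b$ satisfies $\E_t^\Q[\chi_t]\ge0$ a.s., for almost every $t$.
\end{lemma}

\begin{proof}
By H\"older's inequality, $M_T\in L^r(\Q)$ for some $r\in(1,2]$. By the inequalities of Doob and Burkholder--Davis--Gundy, $\sup_tM_t$ and $(\int_0^T\Psi_t^2\d t)^{1/2}$ are in $L^r(\Q)$. Thus $\chi\in L^r([0,T];L^r(\Q))$.

Fix $s<T$ and $B\in\Fc_s$, and replace $a^i$ by $a'$ on $(s,s+\varepsilon]\times B$. For $t\ge s$, set
\[
R_t:=\e^{\rho\int_s^t\delta h_u\d u}\,\Ec\Big(\sigma^{-1}\int_s^\cdot\delta b_u\d W_u^\Q\Big)_t.
\]
The modified effort has expected utility $-\E^\Q[M_T(1_{B^c}+1_BR_{s+\varepsilon})]$. Optimality and It\^o's formula give
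\[
0\le\E^\Q\big[1_B(M_{s+\varepsilon}R_{s+\varepsilon}-M_s)\big]=\E^\Q\Big[1_B\int_s^{s+\varepsilon}R_t\chi_t\d t\Big].
\]
The stochastic integrals have mean zero because $\sup_tR_t$ has moments of all orders. Moreover, $\sup_{s\le t\le s+\varepsilon}|R_t-1|\to0$ in every $L^p(\Q)$ with $p<\infty$. Divide by $\varepsilon$ and let $\varepsilon\to0$. At every Lebesgue point $s$ of the map $t\mapsto\chi_t\in L^r(\Q)$, we obtain $\E^\Q[1_B\chi_s]\ge0$ for all $B\in\Fc_s$.
\end{proof}

\section{Elimination of efforts}\label{ap:main}

We work under the hypotheses of Theorem \ref{th:main}. For $\lambda\ge1$, set
\[
\zeta_t:=1+|Z_t|^2,\qquad w_t:=\exp\Big(\lambda\int_0^t\zeta_s\d s\Big),\qquad\Wc_t:=\E_t[w_T^8]^{1/8}.
\]
In the next two lemmas we assume that
\begin{equation}\label{eq:int}
\E[w_T^8]<\infty,\qquad\E\Big[\sup_t\e^{16\rho_i|Y_t^i|}\Big]<\infty\ \text{ for all }i.
\end{equation}
The constants in these lemmas depend only on $\kappa$ and the model. They do not depend on $\lambda$, $k$ or the conjecture.

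\subsection{Two estimates}

The first estimate says that a best reply deviates less than the conjectured efforts, under the belief of the producer.

\begin{lemma}\label{lem:reply}
There are $\lambda_1$ and $C$ such that, for $\lambda\ge\lambda_1$, every best reply $a^i$ to a conjecture satisfies
\[
\E_t^\Q\Big[\int_t^Tw_s\beta_s^2\d s\Big]\le\frac C\lambda\,\E_t^\Q\Big[\int_t^Tw_s\eta_s^2\d s\Big],\quad t\in[0,T].
\]
If moreover $\beta=0$, then $a^i=a^{\star,i}$.
\end{lemma}

\begin{proof}
The processes $S$, $\beta$, $\Delta$, $Z$ and $w$ are $\F$-adapted, whereas $\eta$ also depends on $\theta$. We have $|\beta|,|\eta|\le\bar b$ and $0\le\Delta\le C\zeta^{1/2}$. Let $G:=M/S>0$ and $X:=G-1$, so that $X_T=0$. From \eqref{eq:S} and \eqref{eq:M},
\begin{equation}\label{eq:X}
\d X=\big(-\rho(\Delta-Z^i\eta)(1+X)+\rho\sigma Z^i\Gamma\big)\d t+\Gamma\d W^\Q,\qquad\text{where }\Psi=S(\Gamma-\rho\sigma Z^iG).
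\end{equation}
By \eqref{eq:int} and Doob's inequality, $\sup_tM_t$ and $\sup_tS_t^{-1}$ are in $L^8(\Q)$, and $w_T\in L^2(\Q)$. Hence $\sup_tw_tX_t^2$ is $\Q$-integrable.

\medskip
$(i)$ \emph{An energy estimate.} The drift of $wX^2$ is $w$ times
\[
\lambda\zeta X^2+\Gamma^2-2\rho(\Delta-Z^i\eta)(X+X^2)+2\rho\sigma Z^iX\Gamma.
\]
We use the three bounds
\begin{gather*}
|2\rho(\Delta-Z^i\eta)|X^2\le C\zeta X^2,\qquad|2\rho\sigma Z^iX\Gamma|\le\tfrac12\Gamma^2+C\zeta X^2,\\
|2\rho(\Delta-Z^i\eta)X|\le\frac\lambda2\zeta X^2+\frac{4\rho^2}{\lambda}\Big(\frac{\Delta^2}\zeta+\eta^2\Big).
\end{gather*}
For $\lambda$ large, the drift is then at least $\frac w2(X^2+\Gamma^2)-\frac{4\rho^2}\lambda w(\Delta^2/\zeta+\eta^2)$. We integrate over $[t,T]$, localise, and use $X_T=0$. With $e_s:=\E_s^\Q[X_s^2+\Gamma_s^2]$, this gives
\begin{equation}\label{eq:energy}
\E_t^\Q\Big[\int_t^Tw_se_s\d s\Big]\le\frac{8\rho^2}\lambda\,\E_t^\Q\Big[\int_t^Tw_s\Big(\frac{\Delta_s^2}{\zeta_s}+\eta_s^2\Big)\d s\Big].
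\end{equation}
The right-hand side is integrable, because $\Delta^2/\zeta$ and $\eta$ are bounded.

\medskip
$(ii)$ \emph{The first-order condition.} Apply Lemma \ref{lem:foc} with $a'=a^{\star,i}$. Then $\delta b=-\beta$ and $\delta h=-\Delta-Z^i\beta$, so \eqref{eq:X} gives $\chi=-S(\rho\Delta G+\sigma^{-1}\beta\Gamma)$. Therefore, almost everywhere,
\begin{equation}\label{eq:foc}
\rho\sigma\Delta_s\,\E_s^\Q[G_s]\le-\beta_s\,\E_s^\Q[\Gamma_s]\le|\beta_s|\sqrt{e_s}.
\end{equation}
Where $\E^\Q_s[G_s]\ge\frac12$, \eqref{eq:strict} and \eqref{eq:foc} yield $\kappa\beta_s^2\le\Delta_s\le C|\beta_s|\sqrt{e_s}$. Hence $\beta_s^2\le Ce_s$, and also $\Delta_s^2\le Ce_s$ since $\beta$ is bounded. Where $\E^\Q_s[G_s]<\frac12$, we have $e_s\ge\frac14$, while $\beta^2+\Delta^2/\zeta$ is bounded. In both cases
\[
\beta_s^2+\Delta_s^2/\zeta_s\le Ce_s.
\]
Insert this in the left-hand side of \eqref{eq:energy}. For $\lambda$ large, the term in $\Delta^2/\zeta$ on the right is absorbed, and the stated inequality follows.

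Finally, suppose that $\beta=0$. Then $a^i=a^{\star,i}$ where $p_i(q^i)>0$. Also $\Delta=0$ by \eqref{eq:foc}. So where $p_i(q^i)=0$, both efforts minimise $h_i$, and they agree by Assumption \ref{ass}.
\end{proof}

The second estimate removes the dependence on the belief. Call a \emph{mixture} any measure $\int\P^{a^\theta}\nu(\d\theta)$ on $\Fc_T$, where $(a^\theta)$ is a measurable family of profiles. For $\Q$ equal to $\P$ or to a mixture, and $\beta$ bounded and $\F$-predictable, let $[\beta]_\Q$ be the least constant $x$ such that
\[
\E_t^\Q\Big[\int_t^Tw_s\beta_s^2\d s\Big]\le x\,\Wc_t\ \text{ a.s., for all }t\in[0,T].
\]

\begin{lemma}\label{lem:norm}
There is $C$ such that $C^{-1}[\beta]_\P\le[\beta]_\Q\le C[\beta]_\P$ for every mixture $\Q$.
\end{lemma}

\begin{proof}
Let $D^\theta$ and $D=\int D^\theta\nu(\d\theta)$ be the density processes, and set $C_0:=\e^{\bar b^2T/\sigma^2}$. The ratio $D_T/D_t$ is the average of $D_T^\theta/D^\theta_t$ under the $\Fc_t$-measurable probability $D_t^\theta\nu(\d\theta)/D_t$. By Jensen's inequality, $\E_t[(D_T/D_t)^2]\le C_0$ and $\E_t[(D_T/D_t)^{-1}]\le C_0$. Thus, for any $\Fc_T$-measurable $F\ge0$,
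\begin{equation}\label{eq:change}
\E_t^\Q[F]^2\le C_0\,\E_t[F^2],\qquad\E_t[F]^2\le C_0\,\E_t^\Q[F^2].
\end{equation}
Let $I_t:=\int_t^Tw_s\beta_s^2\d s\le Cw_T$ and $\Wc^*_t:=\sup_{s\ge t}\Wc_s$. As $\Wc^8$ is a martingale, $\E_t[(\Wc_t^*)^4]\le2\Wc_t^4$. For $\Q'\in\{\P,\Q\}$, it follows from \eqref{eq:change} that $\E_t^{\Q'}[(\Wc_t^*)^2]\le C\Wc_t^2$. Moreover,
\[
\E_t^{\Q'}[I_t^2]=2\,\E_t^{\Q'}\Big[\int_t^Tw_s\beta_s^2\,\E_s^{\Q'}[I_s]\d s\Big]\le2[\beta]_{\Q'}\,\E_t^{\Q'}[I_t\Wc^*_t].
\]
By the Cauchy--Schwarz inequality, $\E_t^{\Q'}[I_t^2]\le C[\beta]_{\Q'}^2\Wc_t^2$. We conclude by \eqref{eq:change} with $F=I_t$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Suppose that $\lambda\ge\lambda_1$ and that \eqref{eq:int} holds. Let $x_m:=\max_i\sup_{a^i\in\Ac_i^m}[\beta^i]_\P$, and note that $x_0\le T\bar b^2$. Take $a^i\in\Ac_i^{m+1}$, with a conjecture to which it is a best reply and which is carried by the sets $\Ac_j^m$. Write $\P^\theta:=\P^{(a^i,a^{-i,\theta})}$. For $B\in\Fc_t$, Lemma \ref{lem:norm} applied to each $\P^\theta$ gives
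\[
\E^\Q\Big[1_B\int_t^Tw_s\eta_s^2\d s\Big]\le CN^2x_m\int\E^{\P^\theta}[1_B\Wc_t]\nu(\d\theta)=CN^2x_m\,\E^\Q[1_B\Wc_t].
\]
The marginal of $\Q$ on $\Omega$ is a mixture. So Lemma \ref{lem:reply}, followed by Lemma \ref{lem:norm}, yields
\begin{equation}\label{eq:contraction}
x_{m+1}\le\frac{C_1}{\lambda}\,x_m,
\end{equation}
where $C_1$ depends only on $\kappa$ and the model. Take $\lambda:=\max(\lambda_1,2C_1)$. Choose $\lambda_0\ge\max(8\lambda,\lambda_*)$ large enough for Lemma \ref{lem:basic} to apply with $r=16$. Then \eqref{eq:moment} implies \eqref{eq:int}, and $x_m\le T\bar b^22^{-m}$.

A rationalisable effort therefore has $\beta^i=0$, and equals $a^{\star,i}$ by Lemma \ref{lem:reply}. Conversely, $a^\star$ is rationalisable because it is a Nash equilibrium. This proves $(i)$.

\medskip
By definition, $\varepsilon_m\le Nx_m\Wc_0$. Write $J(a)=\E^{\P^a}[F]$, where the total cost $F$ belongs to $L^4(\P)$. Let $D$ and $D^\star$ be the densities of $\P^a$ and $\P^{a^\star}$. We apply the Cauchy--Schwarz inequality, and bound the squared Hellinger distance by the relative entropy. For $a\in\Ac^m$, this gives
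\[
|J(a)-J(a^\star)|^2\le C\,\E\big[(\sqrt D-\sqrt{D^\star})^2\big]\le\frac{C}{2\sigma^2}\E^{\P^a}\Big[\int_0^T\Big(\sum_j\beta_t^j\Big)^2\d t\Big]\le Cx_m\Wc_0,
\]
the last step by Lemma \ref{lem:norm}. Hence $\varepsilon_m+\gamma_m^2\le C(C_1/\lambda)^m\Wc_0$, with $C$ independent of $\lambda$, and $(ii)$ follows.

If $\int_0^T|Z_t|^2\d t\le K$, then \eqref{eq:int} holds for every $\lambda$, and $\Wc_0\le\e^{\lambda(T+K)}$. The choice $\lambda=\lambda_1+m$ gives $(iii)$. \qed

\section{Value function of the ISO}\label{ap:iso}

\begin{lemma}\label{lem:pde}
Equation \eqref{eq:HJB} has a unique classical solution with polynomial growth. Its derivative $v_\ell$ is continuous on $[0,T]\times\R$, and $|v|+|v_\ell|\le C(1+\ell^2)$.
\end{lemma}

\begin{proof}
Let $(P_r)$ be the semigroup of $\sigma W$, and $\|\varphi\|:=\sup_\ell|\varphi(\ell)|/(1+\ell^2)$. For bounded $r$, we have $\|\partial_\ell P_r\varphi\|\le Cr^{-1/2}\|\varphi\|$. As $H$ is Lipschitz, the map
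\[
u\longmapsto\Big(\int_t^T\partial_\ell P_{s-t}\big[H(u(s,\cdot))+\Lambda\big]\d s\Big)_{t\in[-1,T]}
\]
is a contraction on continuous functions, for the norm $\sup_t\e^{-\lambda(T-t)}\|u(t,\cdot)\|$ with $\lambda$ large. Let $u$ be its fixed point, and $v(t,\cdot):=\int_t^TP_{s-t}[H(u(s,\cdot))+\Lambda]\d s$, so that $v_\ell=u$. The function $v$ solves a heat equation with a locally bounded source. By the interior estimates for that equation \cite{Li}, $u$ is locally H\"older continuous. So is then the source, and $v$ is $C^{1,2}$ on $[0,T)\times\R$ by Schauder's estimates.

The difference of two solutions solves a linear equation with a bounded measurable drift and zero terminal value. If it has polynomial growth, it vanishes by Girsanov's theorem and It\^o's formula.
\end{proof}

\begin{lemma}\label{lem:growth}
Every minimiser $(q,\phi,z,a)$ in $H(\alpha)$ satisfies $|z|^2\le C(1+|\alpha|^{2/3})$.
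\end{lemma}

\begin{proof}
Let $z':=-\mathrm{sgn}(\alpha)|\alpha|^{1/3}$, and choose $a'$ with $\Delta_i(q,z',a')=0$. Then $z'(b_i(q,a')-b_i(q,a^i))\ge h_i(a')-h_i(a^i)\ge-C$. Since $\alpha=-|\alpha|^{2/3}z'$, we get $\alpha(b_i(q,a')-b_i(q,a^i))\le C|\alpha|^{2/3}$. Replacing $(z^i,a^i)$ by $(z',a')$ cannot lower $\alpha b+g$, which gives the bound on $z^i$.
\end{proof}

Let $\alpha_t:=v_\ell(t,L_t)$. For an offer process $k=(q,\phi,Z,a)$, set $d_t:=\alpha_tb(k_t)+g(k_t)-H(\alpha_t)\ge0$. It\^o's formula for $v(t,L_t)$ gives
\begin{equation}\label{eq:verif}
\E^{\P^a}\Big[\int_0^T\big(g(k_t)+\Lambda(L_t)\big)\d t\Big]=v(0,L_0)+\E^{\P^a}\Big[\int_0^Td_t\,\d t\Big].
\end{equation}
If $k$ is admissible, then \eqref{eq:Y} shows that $J(a)$ is equal to this quantity plus $\sum_iy^i$.

\begin{lemma}\label{lem:rep}
Let $a$ be a Nash equilibrium of a contract $(q,\phi,\xi)$ which meets the participation constraints. Then $\xi$ is generated by an offer process $(q,\phi,Z,a)$ and some $y$ with $y^i\ge y^i_0$ for all $i$. Moreover,
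\[
J(a)\ge\sum_iy^i+v(0,L_0)+\E^{\P^a}\Big[\int_0^Td_t\,\d t\Big].
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:M} with the conjecture concentrated on $a^{-i}$. Set $Z^i:=-\Psi/(\rho\sigma M)$ and $y^i:=-\rho^{-1}\log M_0\ge y_0^i$. Lemma \ref{lem:foc}, applied to constant efforts in a countable dense subset of $A_i$, gives $\Delta_i(q,Z^i,a^i)=0$ a.e. Taking logarithms in $M_T=M_0\,\Ec(-\rho\sigma\int Z^i\d W^a)_T$ gives $\xi^i=Y^i_T$.

Let $\tau_n$ be the first time at which $\int_0^\cdot(Z_t^i)^2\d t$ reaches $n$, capped at $T$. By Jensen's inequality,
\[
\E^{\P^a}[-\rho^{-1}\log M_T]\ge\E^{\P^a}[-\rho^{-1}\log M_{\tau_n}]=y^i+\frac{\rho\sigma^2}2\E^{\P^a}\Big[\int_0^{\tau_n}(Z^i_t)^2\d t\Big].
\]
Let $n\to\infty$, sum over $i$, and use \eqref{eq:verif}.
\end{proof}

\begin{lemma}\label{lem:menu}
For every $\varepsilon>0$ there are $\kappa>0$ and a finite set $\mathcal M$ of $\kappa$-strict offers such that
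\[
\min_{k\in\mathcal M}\{\alpha b(k)+g(k)\}\le H(\alpha)+\varepsilon(1+\alpha^2),\quad\alpha\in\R.
\]
\end{lemma}

\begin{proof}
Fix $q$ and $i$. The function $\Phi:=\Phi_i(q,\cdot)$ is convex and Lipschitz. Call $z$ \emph{good} if the monotone function $\Phi'_+$ is differentiable at $z$. Almost every point is good, by Lebesgue's theorem. At a good point, $\Phi(z+u)\le\Phi(z)+\Phi'(z)u+C_zu^2$ for all $u\in\R$. Since $\Phi(z+u)\ge(z+u)b_i(q,a')-h_i(a')$, optimising over $u$ gives
\[
\Delta_i(q,z,a')\ge\frac{1}{4C_z}|b_i(q,a')-\Phi'(z)|^2,\quad a'\in A_i.
\]
So an offer whose sensitivities are all good is $\kappa$-strict for some $\kappa>0$.

Now take a minimiser $(q,\phi,z,a)$ in $H(\alpha)$. The emission $x=b_i(q,a^i)$ lies in $[\Phi'_-(z^i),\Phi'_+(z^i)]$. The contribution of producer $i$ to $\alpha b+g$ is
\[
(\alpha+z^i)x-\Phi(z^i)+2c_i(q^i)+\frac{\rho_i\sigma^2}2(z^i)^2.
\]
This is affine in $x$, so it is at least its value at one of the two endpoints. That value is a limit of contributions at good points, approaching $z^i$ from the corresponding side. Hence $H(\alpha)$ is the infimum of $\alpha b+g$ over strict offers.

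Any one strict offer satisfies the required inequality outside a compact interval, because its gap with $H$ grows at most linearly. On that interval, finitely many suffice by compactness.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{th:iso}}]
$(i)$ Lemma \ref{lem:rep} gives $V_0\ge v(0,L_0)+\sum_iy_0^i$. Any offer process with $d=0$ satisfies $|Z_t|^2\le C(1+|L_t|^{4/3})$, by Lemmas \ref{lem:pde} and \ref{lem:growth}. As $4/3<2$, the variable $\int_0^T|Z_t|^2\d t$ then has exponential moments of all orders. This applies to $k^\star(\alpha_t)$, which is thus admissible. It attains the lower bound, by Lemma \ref{lem:basic} and \eqref{eq:verif}.

\medskip
$(ii)$ All offers are $\kappa$-strict for a common $\kappa$, and \eqref{eq:moment} has just been checked. So Theorem \ref{th:main} applies. By \eqref{eq:verif} and time-homogeneity, $v(t,\ell)$ is the minimum of the left-hand side of \eqref{eq:verif} for the horizon $T-t$ and the initial pollution $\ell$. Using the same offer process from two initial points shows that $v_\ell$ is bounded when $\Lambda$ is Lipschitz. Then $Z$ is bounded by Lemma \ref{lem:growth}.

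\medskip
$(iii)$ Take $\mathcal M$ from Lemma \ref{lem:menu}, and $t_j:=jT/n$. On $(t_j,t_{j+1}]$, use an offer of $\mathcal M$ which minimises $\alpha_{t_j}b+g$, and let $y=y_0$. Theorem \ref{th:main} applies, with a bounded $Z$. By \eqref{eq:Y}, the contract depends only on $L_{t_1},\dots,L_{t_n}$. On $(t_j,t_{j+1}]$ we have
\[
d_t\le\varepsilon(1+\alpha_{t_j}^2)+\bar b\,|\alpha_t-\alpha_{t_j}|.
\]
The densities are bounded in $L^2(\P)$, the process $\alpha$ is continuous, and $\sup_t|\alpha_t|$ has all moments. By \eqref{eq:verif}, the cost is at most $V_0+C\varepsilon+o(1)$ as $n\to\infty$, with $C$ independent of $\varepsilon$.
\end{proof}

\section{The examples}\label{ap:examples}

The costs are strictly convex in all three examples. So an offer is determined by $z\in\R^2$, and the recommended emission of producer $j$ is a function $\mathsf b_j(z^j)$. We drop $q$ from the notation. With $\{i,j\}=\{1,2\}$, Equation \eqref{eq:Y} reads
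\[
\d Y^i=f^i(Z)\d t+Z^i\d W,\qquad f^i(z):=1+\frac\rho2(z^i)^2-\Phi_i(z^i)-z^i\mathsf b_j(z^j).
\]
For two sensitivity processes $Z$ and $\tilde Z$, the difference $X:=Y-\tilde Y$ satisfies
\begin{equation}\label{eq:diff}
\d X=\big(f(Z)-f(\tilde Z)\big)\d t+(Z-\tilde Z)\d W.
\end{equation}
If both are admissible and $X_T=0$, they generate the same contract. By Lemma \ref{lem:basic}, both recommendations are then Nash equilibria of it.

\begin{proof}[Proof of Proposition {\rm\ref{prop:convex}}]
\emph{Step 1: the costs.} Let $\vartheta:=1/(s-1)\in(0,1)$ and $\delta:=\frac12\min(\vartheta,1-\vartheta)$. Define
\[
B_j(u):=u^\vartheta\exp\Big(10(-1)^j\sin\Big(\frac{\delta\log u}{10}\Big)\Big),\quad u\in(0,1],
\]
and extend it by $0$ for $u\le0$ and by $1$ for $u\ge1$. On $(0,1)$ we have $0<uB_j'(u)/B_j(u)<1$. So $B_j$ is an increasing bijection of $[0,1]$, and $B_j(xu)\ge xB_j(u)$ for $x,u\in[0,1]$. In particular $B_j(u)\ge u$ on $[0,1]$. Also $B_j'(u)\le\e^{10}u^{\vartheta-1}$, so $B_j$ is $\vartheta$-H\"older continuous.

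Set $h_j(0):=0$ and $h_j'(a):=1-B_j^{-1}(1-a)$. These costs have the stated properties, and $\mathsf b_j(z)=B_j(1+z)$. Let $F(U):=f(U-\one)-f(-\one)$. As $\Phi_i$ is $1$-Lipschitz,
\begin{equation}\label{eq:F}
|F^i(U)-B_j(U^j)|\le4|U^i|\quad\text{for }|U|\le1.
\end{equation}
Let $\psi_t:=1-t-\frac12\e^{-W_t}$, and let $\tau$ be its first zero. Then $\tau<1$, and on $[0,\tau)$ we have $0<\psi<1$ and $\e^{-W}<2$. In Steps 2 to 4 we construct a predictable process $U$ with $|U|\le1$, and a vector $X_0$ with positive coordinates, such that
\begin{equation}\label{eq:steer}
\d X=-F(U)\d t-U\d W\ \text{ on }[0,\tau),\qquad X_\tau=0.
\end{equation}

\emph{Step 2: a vanishing scale.} Set $\epsilon:=(1-\vartheta)/4$ and $n:=2/\epsilon$. On $[0,\tau)$, define
\[
\varsigma:=\frac{n\e^{-W}}{2\psi}\in\Big(0,\frac n\psi\Big],\qquad\omega:=\frac{n^2+120n}{\psi^2},\qquad\d r=r(-\omega\,\d t+\varsigma\,\d W),
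\]
with $r_0>0$ small. The constants below do not depend on $r_0$. By It\^o's formula, $\log(r/\psi^n)$ has no martingale part, and its drift is at most $-\omega+3n/(2\psi)\le0$. Thus $r\le r_0(2\psi)^n$. It follows that $r$ is uniformly small, that $r_t\to0$ as $t\uparrow\tau$, and that
\begin{equation}\label{eq:scale}
\varsigma\le Cr^{-\epsilon/2},\qquad\omega\le Cr^{-\epsilon}.
\end{equation}
Take $X_0:=20r_0\one$, and put $x:=X/r-20\,\one$, so that $x_0=0$. To obtain \eqref{eq:steer}, it suffices to keep $|x|<1$ on $[0,\tau)$.

\medskip
\emph{Step 3: the control.} We update $U$ at a sequence of stopping times, the first being $0$. Let $\bar x$ and $\bar r$ be the values of $x$ and $r$ at the last update. The next update takes place when $|x-\bar x|$ reaches $(1-|\bar x|)/100$, or when $r/\bar r$ leaves $(\frac12,2)$. Until then $|x|<1$, and we use
\[
U_t:=V-\varsigma_tr_t(\bar x+20\,\one),
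\]
where $V$ is a vector orthogonal to $\bar x$, chosen below. Thus $X$ is given by explicit integrals. With $\Sigma:=V/r+\varsigma(x-\bar x)$, It\^o's formula gives
\begin{gather*}
\d x=\big(\omega(x+20\,\one)-F(U)/r+\varsigma\Sigma\big)\d t-\Sigma\,\d W,\qquad\tfrac12\d|x|^2=\mu\,\d t-x\cdot\Sigma\,\d W,\\
\mu:=\omega\,x\cdot(x+20\,\one)-x\cdot F(U)/r+\varsigma\,x\cdot\Sigma+\tfrac12|\Sigma|^2.
\end{gather*}

Suppose first that $\bar x^i\ge1/10$ for some $i$. Take the first such $i$, and let $j$ be the other index. Let $u$ be the smallest number with $u\geq\bar r^{1-\epsilon}$ and $(-1)^j\sin(\delta\log u/10)=1$. Then $u\le C\bar r^{1-\epsilon}$, $B_j(u)=\e^{10}u^\vartheta$ and $B_i(u)=\e^{-10}u^\vartheta$. Choose $V^j:=u\bar x^i$ and $V^i:=-u\bar x^j$. For $r_0$ small, \eqref{eq:scale} gives $30\varsigma r\le u/20$. Hence $U^j\ge u/20$, $U^i\le u$ and $|U|\le2u\le1$. Since $x^i\ge1/20$, \eqref{eq:F} yields
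\[
x\cdot F(U)\ge\frac{\e^{10}}{400}u^\vartheta-\e^{-10}u^\vartheta-8u\ge u^\vartheta.
\]
So $x\cdot F(U)/r\ge cr^{\vartheta-1}=cr^{-4\epsilon}$. The other terms of $\mu$ are bounded by $Cr^{-2\epsilon}$. Therefore $\mu\le0$ if $r_0$ is small.

Suppose next that both coordinates of $\bar x$ are below $1/10$. Choose $V:=0$. The coordinates of $U$ are then negative and $|U|\le30\varsigma r\le1$, so $|F(U)|\le120\varsigma r$ by \eqref{eq:F}. If $|\bar x|\ge1/2$, one coordinate of $\bar x$ is below $-3/10$. In that case $x^1+x^2\le-1/10$, and $x\cdot(x+20\,\one)\le-1$. Hence $\mu\le-\omega+120\varsigma+\varsigma^2\le0$. If $|\bar x|<1/2$, we only note that $1-|x|^2\ge1/2$ and $|\mu|\le C/r$.

\medskip
\emph{Step 4: the updates do not accumulate before $\tau$.} Let $D:=1-|x|^2>0$. In every case $\mu\le CD/r$. Since $V\cdot\bar x=0$ and $|x-\bar x|\le D$, we also have $|x\cdot\Sigma|\le(|V|/r+\varsigma)|x-\bar x|\le CD/r$. So $\log D$ has drift at least $-C/r^2$, and volatility at most $C/r$ in absolute value.

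Let $\tau_\infty\le\tau$ be the limit of the updating times. On $\{\tau_\infty<\tau\}$, the process $r$ is continuous and positive on $[0,\tau_\infty]$. Therefore, almost surely on this event, $D$ stays away from $0$, and $x$ and $\log r$ converge at $\tau_\infty$. But each update requires $x$ or $\log r$ to move by an amount which is then bounded away from zero. Hence $\tau_\infty=\tau$ a.s. It follows that $|X|\le30r$ on $[0,\tau)$, and \eqref{eq:steer} holds.

\medskip
\emph{Step 5: conclusion.} Let $Z$ be equal to $-\one$ on $[0,\tau)$, and suppose that $\int_0^T|Z_t|^2\d t$ has all exponential moments. Then $\tilde Z:=Z+U1_{[0,\tau)}$ is admissible. By \eqref{eq:diff} and \eqref{eq:steer}, the pairs $(y,Z)$ and $(y-X_0,\tilde Z)$ generate the same contract. The second equilibrium gives both producers a strictly lower utility, so it differs from the first. This proves $(i)$.

For $(ii)$, consider a contract and an equilibrium attaining $V_0$. By Lemma \ref{lem:rep}, they come from an offer process with $d=0$. It has all exponential moments, as seen in the proof of Theorem \ref{th:iso}. It remains to check that $Z=-\one$ on $[0,\tau)$.

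Use from the initial point $\ell-\varepsilon$ the offer process which is optimal from $\ell$. As the drift of $L$ is non-negative, \eqref{eq:verif} gives $v(t,\ell)-v(t,\ell-\varepsilon)\ge(T-t)(2\varepsilon\ell-\varepsilon^2)$. Thus $v_\ell(t,\ell)\ge2(T-t)\ell$. Before $\tau$ we have $t<1$ and $L_t>2$, so $\alpha_t>4$.

For $\alpha>4$, moving $z^j$ from $-1$ to $u-1$ changes $\alpha b+g$ by
\[
\alpha B_j(u)+h_j(1-B_j(u))-h_j(1)+\tfrac12u^2-u.
\]
This is positive for $u<0$. For $u>0$, it is at least $(\alpha-2)B_j(u)>0$, because $h_j'\le1$ and $u-u^2/2\le\min(u,1)\le B_j(u)$. So $z=-\one$ is the only minimiser. Finally, the infimum over $\Cc$ equals $V_0$ by Theorem \ref{th:iso}$(iii)$, and it is therefore not attained.
\end{proof}

\begin{proof}[Proof of Proposition {\rm\ref{prop:moment}}]
Assume that $\rho\le1$. Here $\mathsf b_j(z)$ is the projection of $1+z$ on $[0,1]$, and all offers are $\frac12$-strict. Cut $[0,2)$ into rounds $[t_m,t_{m+1})$, $m\ge1$, each made of two halves of length $\delta_m:=2^{-m}$. In round $m$, let $(i,j)=(1,2)$ if $m$ is odd, and $(i,j)=(2,1)$ otherwise. Start from $X_0=(1,0)$. We arrange that $X^j_{t_m}=0$ at the start of each round.

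In the first half, take $Z^i=\tilde Z^i=X^i_{t_m}/\delta_m$, $Z^j=0$ and $\tilde Z^j=-1$. By \eqref{eq:diff},
\[
\d X^i=-Z^i\d t,\qquad\d X^j=-\mu\,\d t+\d W,\qquad\mu:=\frac{1+\rho}2+\mathsf b_i(Z^i)\in[0,2].
\]
So $X^i=0$ at the middle of the round. In the second half, take $Z^i=\tilde Z^i=0$, and keep $Z^j$ and $\tilde Z^j$ unchanged. Then $X^i$ stays at $0$. If $X^j$ hits $0$ during the second half, we stop and set $Z=\tilde Z=0$ until $T$. Otherwise the next round begins.

Let $\sqrt{\delta_m}\,G_m$ and $\sqrt{\delta_m}\,G_m'$ be the increments of $W$ over the two halves, and let $E_m:=\{-1<G_m<0,\ G'_m>5\}$. On $E_m$, the process $X^j$ is negative at the middle of the round, and would be positive at its end. So we stop no later than in round $\mathfrak m$, the first $m$ for which $E_m$ occurs. As $\mathfrak m<\infty$ a.s., we have $X_T=0$.

If round $m+1$ is played, then $|X_{t_{m+1}}|^2/\delta_{m+1}\le\Xi_m:=2(4+|G_m|+|G_m'|)^2$. Hence $\int_0^T|Z_t|^2\d t$ and $\int_0^T|\tilde Z_t|^2\d t$ are at most $4+\sum_{m\le\mathfrak m}\Xi_m$. By independence,
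\[
\E\Big[\exp\Big(\lambda\sum_{m\le\mathfrak m}\Xi_m\Big)\Big]=\E\big[\e^{\lambda\Xi_1}1_{E_1}\big]\sum_{l\ge0}\E\big[\e^{\lambda\Xi_1}1_{E_1^c}\big]^l.
\]
Since $\P[E_1]>0$, this is finite for some $\lambda>0$ which does not depend on $\rho$. Both processes are admissible when $24\rho^2\le\lambda$. On $[0,\frac12]$, producer $2$ exerts no effort in one equilibrium and full effort in the other.
\end{proof}

\begin{proof}[Proof of Proposition {\rm\ref{prop:speed}}]
The recommended emissions are $\frac12$, and $\Phi_i(z)=z+z^2/2$ on $[-1,0]$. Let $\hat W_t:=W_t-3t/2$. Suppose that producer $j$ emits $\frac12+\eta(t,\hat W_t)$, with $\eta$ continuous and $|\eta|\le\frac12$. Suppose also that a process $X$ solves
\[
\d X=\eta\,(\tfrac12-U)\d t+U\d\hat W,\qquad X_T=0,\qquad|U|\le\tfrac12.
\]
Then $Y^i+X$ ends at $\xi^i$, and satisfies the $i$-th equation of \eqref{eq:Y} with the sensitivity $U-\frac12$ and the given effort of producer $j$. By the proof of Lemma \ref{lem:basic}, the emission $\frac12+U$ is a best reply of producer $i$.

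Let $(P_r)$ be the heat semigroup, and $\Lc\eta(t,\cdot):=-\frac12\int_t^T\partial P_{s-t}\eta(s,\cdot)\d s$, where $\partial$ is the space derivative. By the Feynman--Kac formula, we may take $U=U(t,\hat W_t)$ for any continuous function with $|U|\le\frac12$ and
\begin{equation}\label{eq:reply}
U=\Lc[\eta(1-2U)].
\end{equation}
Write $\|\eta\|(t):=\sup_x|\eta(t,x)|$ and $I\varphi(t):=\pi^{-1/2}\int_t^T(s-t)^{-1/2}\varphi(s)\d s$. Then $\|\Lc\eta\|\le I\|\eta\|$, and $I^l1=(T-t)^{l/2}/\Gamma(1+l/2)$, with $\Gamma$ Euler's function. In particular, $C_2:=\sup_{l\geq0}\sup_t2^lI^l1$ is finite. If $|\eta|\le c_0$, with $c_0\le\frac12$ small enough, the contraction principle gives a solution of \eqref{eq:reply} with $|U|\le\frac12$. It satisfies $\|U\|\le2I\|\eta\|$.

Fix $m\ge1$ and $0<\varepsilon\le c_0/C_2$. Let $\eta_0(t,x):=\varepsilon\,\e^{-m(T-t)/2}\cos(\sqrt m\,x)$, and let $\eta_{l+1}$ solve \eqref{eq:reply} with $\eta=\eta_l$. By induction, $\|\eta_l\|\le\varepsilon2^lI^l1\le c_0$, and for either producer the effort with emission $\frac12+\eta_l$ survives $l$ rounds. Furthermore,
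\[
\|\eta_m-\Lc^m\eta_0\|=2\Big\|\sum_{l<m}\Lc^{m-l}(\eta_l\eta_{l+1})\Big\|\le2C_2\,\varepsilon^22^mI^m1\le\varepsilon^2(C/m)^{m/2}.
\]
A direct computation gives
\[
|\Lc^m\eta_0(t,x)|=\varepsilon\Big(\frac{\sqrt m}{2}\Big)^m\frac{(T-t)^m}{m!}\,\e^{-m(T-t)/2}\,\Big|\cos\Big(\sqrt m\,x-\frac{m\pi}2\Big)\Big|.
\]
For $t\in[\frac12,1]$, the amplitude is at least $\varepsilon(4\e^2m)^{-m/2}$, and the squared cosine at $x=\hat W_t$ has mean at least $\frac14$. Hence the norm of $\eta_m(t,\hat W_t)$ in $L^2(\d t\otimes\d\P)$ is at least $\varepsilon(c/m)^{m/2}-\varepsilon^2(C/m)^{m/2}$. We conclude by taking $\varepsilon=c_1^m$, with $c_1>0$ small enough.
\end{proof}

\end{document}
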